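# Minimax Rates for Topic Models with Mixed Discrete and Nonparametric Continuous Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed topic model, a document consists of a few words and one continuous feature vector. The vector is a convex combination of independent topic-specific vectors, weighted by latent Dirichlet topic proportions. The method of moments is known to be consistent when these vectors are spherical Gaussians. Here, we let their distributions be arbitrary and show that they remain identifiable. For bounded features in any dimension $m\ge2$, we determine the minimax rate of estimation in Wasserstein distance for every Dirichlet prior. The rate has a phase transition. If all Dirichlet parameters are below one, it is $n^{-1/(m+2\beta)}$, where $\beta$ is the sum of all parameters except the smallest. If the largest parameter equals one, the exponent jumps to a different explicit value. If a single parameter exceeds one, the rate collapses to $(\log n)^{-2}$. All upper bounds are attained by moment estimators, and the lower bounds match them up to constant factors.

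## 1 Introduction

Topic models for text with embedded images have to describe word counts and continuous features together. For the word counts, the standard model is latent Dirichlet allocation (LDA) [Blei *et al.*, 2003], which can be learned efficiently by the method of moments [Anandkumar *et al.*, 2014; 2015]. [Giesen *et al.*, 2021] added a continuous feature vector to LDA and proved consistency of the method of moments when every topic generates spherical Gaussian features. In their application, however, the features are activations of a deep network, which a mean and a variance need not describe well. This raises the question of whether the entire feature distribution of a topic can be learned, and from how many documents.

Nonparametric guarantees exist for models in which every observation comes from a single topic. [Vandermeulen and Scott, 2019] study identifiability from grouped observations. [Fan *et al.*, 2026] obtain minimax rates for documents that consist of draws from a convex combination of unknown densities, and [Nguyen and Ho, 2026] treat the Gaussian version. Our problem is different because the vectors themselves are averaged, so that no draw from any topic is ever seen. Averages of deterministic vertices with added noise are studied by [Chakraborty and Nguyen, 2026]. Averages of random vectors occur in random coefficient regression [Holzmann and Meister, 2020], but there the weights are observed. To our knowledge, no nonparametric rates were known for the following model, which has $t$ topics and a matrix $P\in\mathbb R^{d\times t}$ of word probabilities:

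1. Draw topic proportions $h\sim\mathrm{Dir}(\alpha_1,\dots,\alpha_t)$.
2. Draw topic counts $(l_1,\dots,l_t)\sim\mathrm{Mult}(l,h)$, and then $l_j$ words from the $j$-th column of $P$. Let $x$ be the total count vector.
3. Independently draw $y_j\sim F_j$ in $\mathbb R^m$ for $j=1,\dots,t$.
4. Output $x$ and $y=\sum_j h_jy_j$.

This is the model of [Giesen *et al.*, 2021] with arbitrary distributions $F_j$. We order the topics such that $\alpha_1\le\dots\le\alpha_t$ and set
$$\alpha_0=\sum_{j\ge1}\alpha_j,\qquad \beta=\alpha_0-\alpha_1,\qquad k=\#\{j\ge2:\alpha_j=1\}.$$
For $n$ independent documents, the minimax risk in the 1-Wasserstein distance is
$$\mathcal R_n=\inf_{\hat F}\ \sup_{F_1,\dots,F_t}\ E\max_j W_1(\hat F_j,F_j),$$
where the supremum is over all distributions on the closed unit ball $B$.

**Theorem 1.** *Let $t\ge2$, $m\ge2$, $l\ge1$, and $\operatorname{rank}P=t$. Then, up to factors that do not depend on $n$,*
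$$\mathcal R_n\asymp\begin{cases}n^{-1/(m+2\beta)}&\text{if }\alpha_t<1,\\ n^{-1/(m+2\beta+2k-1)}&\text{if }\alpha_t=1,\\ (\log n)^{-2}&\text{if }\alpha_t>1.\end{cases}$$

Thus, polynomially many documents suffice if and only if no Dirichlet parameter exceeds one. For the uniform prior, the rate is $n^{-1/(m+4t-5)}$. The $F_j$ need not be smooth, separated, or distinct, and $t$ may exceed $m$. The estimators in Theorem 1 may use $\alpha$ and $P$. With three words per document, it suffices to know $t$ and $\alpha_0$ (Corollary 1).

Our starting point is a classical product formula for Dirichlet averages [Watson, 1956; Van Assche, 1987], surveyed in [Pitman, 2018]. We isolate one factor by a logarithmic derivative, an idea from deconvolution with repeated measurements [Kotlarski, 1967; Li and Vuong, 1998]. The main work is to determine how stable this step is. The upper bounds are Theorems 2 and 3, and the lower bounds are Theorems 4 and 5.

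## 2 Method of Moments

We use moments of negative order. Fix a unit vector $u$, and let $Y=\langle u,y\rangle$ and $Y_j=\langle u,y_j\rangle$. Throughout, $i$ is the imaginary unit, $s=\sigma+i\tau$ with $\sigma>0$, and powers are principal values. Define
$$G_j(s)=E(s-iY_j)^{-\alpha_j},\qquad D_j=-G_j',\qquad G_{-j}=\prod_{q\ne j}G_q.$$
With the pseudo-inverse $P^\dagger$, the vector $\tilde h=P^\dagger x/l$ is bounded and satisfies $E[\tilde h\mid h,y]=h$. The observable moments are
$$G(s)=E(s-iY)^{-\alpha_0},\qquad H_j(s)=\alpha_0E\big[\tilde h_j(s-iY)^{-\alpha_0-1}\big].$$
We write $\varphi_Q$ for the characteristic function of a distribution $Q$, and $\varphi_j$ for that of $F_j$.

**Proposition 1.** *For arbitrary distributions $F_1,\dots,F_t$ on $\mathbb R^m$,*
$$G=G_jG_{-j},\qquad H_j=D_jG_{-j},\tag{1}$$
$$D_j(s)=\frac1{\Gamma(\alpha_j)}\int_0^\infty\xi^{\alpha_j}\varphi_j(\xi u)e^{-s\xi}\,d\xi.\tag{2}$$
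*In particular, $\alpha$, $P$, and the law of $(x,y)$ determine every $F_j$.*

*Proof.* Write $h_q=g_q/\sum_j g_j$ with independent $g_q\sim\mathrm{Gamma}(\alpha_q)$. The sum is $\mathrm{Gamma}(\alpha_0)$ and independent of $h$. Evaluating $E\exp(-\sum_q g_q(z_q-1))$ in two ways gives
$$E\Big(\sum_qh_qz_q\Big)^{-\alpha_0}=\prod_qz_q^{-\alpha_q}\qquad(\operatorname{Re}z_q>0).$$
Substitute $z_q=s-iY_q$ into this identity and into its derivative with respect to $z_j$. Taking expectations gives (1). Equation (2) is the gamma integral.

As $s\to+\infty$, we have $s^{\alpha_q}G_q(s)\to1$ for all $q$. Hence, $G_j'/G_j=-H_j/G$ determines $G_j$ for large real $s$. By (2), this determines $\varphi_j$ on every ray. □

The next lemma shows why the value one is special.

**Lemma 1.** *If $\alpha_j\le1$, then*
$$|G_j(s)|\ge\sigma E|s-iY_j|^{-\alpha_j-1},\qquad |G_j(s)|\ge\cos(\pi\alpha_j/2)\,E|s-iY_j|^{-\alpha_j}.$$
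*Consequently, $L_j=D_j/G_j$ satisfies $|L_j(s)|\le\alpha_j/\sigma$.*

*Proof.* If $\theta$ is the argument of $s-iY_j$, then $\operatorname{Re}(s-iY_j)^{-\alpha_j}=|s-iY_j|^{-\alpha_j}\cos(\alpha_j\theta)$. The cosine is at least $\cos(\pi\alpha_j/2)$ and at least $\cos\theta=\sigma/|s-iY_j|$. Finally, $|D_j|\le\alpha_jE|s-iY_j|^{-\alpha_j-1}$. □

For $\alpha_j>1$, cancellation can make $G_j$ exponentially small. By (1), this hides the other topics.

## 3 Inversion Algorithm

From now on, all $F_j$ are supported in $B$ and $n$ is large. The constants $c,C$ and those in $\lesssim$ may depend on $m,t,l,\alpha,P$, but not on $n$, $u$, $s$, or the $F_j$.

With $E_n$ denoting the sample average, unbiased estimates of $G$ and $H_j$ are
$$\hat G=E_n(s-iY)^{-\alpha_0},\qquad \hat H_j=E_n\big[\alpha_0\tilde h_j(s-iY)^{-\alpha_0-1}-(\alpha_0\tilde h_j-\alpha_j)(s+1)^{-\alpha_0-1}\big].$$
The subtracted term has mean zero and makes the leading term at infinity exact. For a frequency cutoff $\Omega$ and the constant $r$ from Lemma 2 below, let
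$$\|f\|_*^2=\int_{r\le|\omega|\le\Omega}|f(\omega)|^2|\omega|^{-2}\,d\omega.$$
Set $\gamma=\beta$ if $\alpha_t<1$, and $\gamma=\beta+k-1/2$ if $\alpha_t=1$.

**Algorithm 1** (estimate of $F_j$ for $\alpha_t\le1$, with $\Omega=n^{1/(m+2\gamma)}$)

1. Let $\hat L_j(s)$ be the projection of $\hat H_j(s)/\hat G(s)$ onto the disc $\{|z|\le\alpha_j/\sigma\}$. Use zero if $\hat G(s)=0$.
2. Set
$$\hat G_j(s)=s^{-\alpha_j}\exp\int_0^\infty\Big(\hat L_j(s+v)-\frac{\alpha_j}{s+v}\Big)dv,\qquad\hat D_j=\hat L_j\hat G_j.$$
3. For $r\le\xi\le\Omega$, let $\eta$ be the power of two with $1\le\eta\xi<2$, and set
$$\hat\varphi_j(\xi u)=\frac{\Gamma(\alpha_j)}{2\pi\xi^{\alpha_j}}\int_{\mathbb R}e^{(\eta+i\tau)\xi}\hat D_j(\eta+i\tau)\,d\tau.$$
4. Return a distribution $Q$ on $B$ that minimizes $\|\varphi_Q-\hat\varphi_j\|_*$.

For $\alpha_t>1$, the function $G$ can vanish, so we avoid dividing by it. A cross-multiplied criterion of this kind is used for deconvolution by [Gassiat *et al.*, 2022]. Let $G_Q(s)=\int(s-i\langle u,z\rangle)^{-\alpha_j}Q(dz)$.

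**Algorithm 2** (estimate of $F_j$ for any $\alpha$). Return a distribution $Q$ on $B$ that minimizes
$$\sup_{|u|=1,\ \sigma\ge1/\log n}\big|\hat G(s)G_Q'(s)+\hat H_j(s)G_Q(s)\big|.$$

Both minimizations are convex in $Q$. We analyze the algorithms with exact integrals and exact minimizers.

## 4 Convergence Rates

We begin with a standard smoothing inequality.

**Lemma 2.** *There is $r\in(0,1)$, depending only on $m$, such that for all distributions $Q,Q'$ on $B$ and all $\Omega\ge1$,*
$$W_1(Q,Q')\lesssim\Omega^{-1}+\|\varphi_Q-\varphi_{Q'}\|_*.$$

*Proof.* After subtracting a constant and applying a cutoff, a 1-Lipschitz test function becomes $O(1)$-Lipschitz with support in $2B$. Its Sobolev $H^1$ norm is then bounded. Convolution with a rescaled Schwartz kernel of integral one and spectrum in $\{|\omega|\le\Omega\}$ changes it by $O(1/\Omega)$. Thus, by Cauchy–Schwarz,
$$W_1\lesssim\Omega^{-1}+\Big(\int_{|\omega|\le\Omega}\frac{|\varphi_Q-\varphi_{Q'}|^2}{1+|\omega|^2}\,d\omega\Big)^{1/2}.$$
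Since $|\varphi_Q-\varphi_{Q'}|\le|\omega|W_1$, the part $|\omega|<r$ is absorbed by the left-hand side for small $r$. □

Fix a constant $R\ge2/r$ so large that, for $|s|\ge R$, $|Y|\le1$, and $0<a\le\alpha_0+1$, the expansion
$$(s-iY)^{-a}=s^{-a}\big(1+O(1/|s|)\big)\tag{3}$$
has relative error at most $1/2$.

### 4.1 Parameters at Most One

The sampling error is governed by $V(s)=E|s-iY|^{-2\alpha_0}$. Pointwise bounds on $V$ do not give the correct exponents, so we need two integral bounds.

**Lemma 3.** *(a) If $\alpha_t\le1$, $\gamma>1/2$, and $\sigma\le R$, then*
$$\int_{|\tau|\le R}\frac{V(s)}{|G_{-j}(s)|^2}\,d\tau\lesssim\sigma^{1-2\alpha_j-2\gamma}.$$
*(b) If $\alpha_t<1$ and $0<\eta\le\sigma$, then*
$$\int_{\mathbb R}|D_j(\eta+i\tau)|^2\frac{V(s)}{|G_j(s)|^2}\,d\tau\lesssim\eta^{-1-2\alpha_j}\sigma^{2\alpha_j-2\alpha_0}.$$

*Proof.* (a) In this region, Lemma 1 gives $|G_q|\gtrsim1$ if $\alpha_q<1$, and $|G_q|\gtrsim\sigma$ if $\alpha_q=1$. Let $k_j$ be the number of $q\ne j$ with $\alpha_q=1$. Then $k_j\le k$ and $\alpha_0\le\alpha_j+\beta$. If $k_j=0$, the claim follows from $\int V\,d\tau\lesssim\sigma^{1-2\alpha_0}$, which holds because $\alpha_0>1/2$.

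Otherwise, fix $q\ne j$ with $\alpha_q=1$. We can write $Y-Y_q=(1-h_q)Z$, where $1-h_q\sim\mathrm{Beta}(\alpha_0-1,1)$ is independent of $(Y_q,Z)$. Given this pair, $Y-Y_q$ has density at most $(\alpha_0-1)/|v|$ at every $v\ne0$. This implies
$$E|s-iY|^{-2}\lesssim\sigma^{-1}E|s-iY_q|^{-1}.$$
Indeed, let $b=|\tau-Y_q|$. The conditional bound is trivial if $b\le\sigma$. If $b>\sigma$, then the event $|\tau-Y|\ge b/2$ contributes at most $4/b^2$. On its complement the density is $O(1/b)$, which contributes $O(1/(b\sigma))$.

By Cauchy–Schwarz and Lemma 1, $E|s-iY_q|^{-1}\le(|G_q|/\sigma)^{1/2}$. Therefore,
$$V\le\sigma^{2-2\alpha_0}E|s-iY|^{-2}\lesssim\sigma^{1/2-2\alpha_0}|G_q|^{1/2}.$$
The Nevanlinna representation of a reciprocal Cauchy transform [Maassen, 1992, Proposition 2.2] states that
$$\frac1{G_q(s)}=s-iEY_q+\int\frac{\mu(dv)}{s-iv}$$
for a positive measure $\mu$ of mass $\operatorname{Var}Y_q\le1$. Minkowski's inequality gives $\int_{|\tau|\le R}|G_q|^{-3/2}d\tau\lesssim\sigma^{-1/2}$. The integral in (a) is therefore at most a constant times
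$$\sigma^{-2(k_j-1)}\,\sigma^{1/2-2\alpha_0}\,\sigma^{-1/2}=\sigma^{2-2k_j-2\alpha_0}\lesssim\sigma^{1-2\alpha_j-2\gamma}.$$

(b) It suffices to prove the bound with $|s-iv|^{-2\alpha_0}$ in place of $V$, uniformly in $v\in\mathbb R$. For $\ell=2\sigma,4\sigma,\dots$, let
$$S_\ell=\{\tau:\ell/2\le|s-iv|<\ell\},\qquad A_\ell=E(\ell+|v-Y_j|)^{-\alpha_j}.$$
On $S_\ell$, Lemma 1 gives $|G_j(s)|\gtrsim A_\ell$.

The $L^2(S_\ell)$ norm of $|\eta+i(\tau-Y_j)|^{-1-\alpha_j}$ is always $O(\eta^{-1/2-\alpha_j})$. It is $O(\ell^{1/2}|v-Y_j|^{-1-\alpha_j})$ when $|v-Y_j|>2\ell$. Hence, it is at most a constant times $\eta^{-1/2-\alpha_j}\ell^{\alpha_j}(\ell+|v-Y_j|)^{-\alpha_j}$. Minkowski's inequality yields
$$\|D_j(\eta+i\,\cdot)\|_{L^2(S_\ell)}\lesssim\eta^{-1/2-\alpha_j}\ell^{\alpha_j}A_\ell.$$
So $S_\ell$ contributes $O(\eta^{-1-2\alpha_j}\ell^{2\alpha_j-2\alpha_0})$. These terms decrease geometrically because $\alpha_j<\alpha_0$. □

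Next, we propagate the errors through Steps 1 and 2. Write $\|f\|_\sigma^2=E\int_{\mathbb R}|f(\sigma+i\tau)|^2d\tau$.

**Lemma 4.** *If $\alpha_t\le1$ and $1/\Omega\le\eta\le R$, then Algorithm 1 satisfies*
$$\|\hat D_j-D_j\|_\eta\lesssim n^{-1/2}\eta^{-1/2-\alpha_j-\gamma}.$$

*Proof.* Let $\Delta=\hat L_j-L_j$. The disc in Step 1 contains $L_j=H_j/G$, and projection onto it is a contraction. Thus,
$$|\hat G\Delta|\le|\hat H_j-H_j|+|L_j||\hat G-G|.\tag{4}$$
Since $|\Delta|\le2\alpha_j/\sigma$, it follows that
$$|G\Delta|\le|\hat H_j-H_j|+\frac{3\alpha_j}\sigma|\hat G-G|,\qquad E|G\Delta|^2\lesssim\frac{V(s)}{n\sigma^2}\qquad(|s|\le R).\tag{5}$$
For $|s|\ge R$, the summands of $\hat G$ and $\hat H_j$ equal $s^{-\alpha_0}$ and $\alpha_js^{-\alpha_0-1}$, respectively, up to a relative error $O(1/|s|)$. Hence, (4) and Hoeffding's inequality give, for each fixed $p$,
$$|\Delta|\lesssim|s|^{-2},\qquad(E|\Delta|^p)^{1/p}\lesssim n^{-1/2}|s|^{-2}\qquad(|s|\ge R).\tag{6}$$
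The formula in Step 2 also holds without hats. Therefore,
$$\hat G_j(s)=G_j(s)\exp\int_0^\infty\Delta(s+v)\,dv,\qquad\Big|\frac{\hat G_j(s)}{\hat G_j(s+v)}\Big|\le\Big(\frac{\sigma+v}\sigma\Big)^{\alpha_j},\tag{7}$$
where the inequality uses $|\hat L_j|\le\alpha_j/\sigma$. Together, (6) and (7) imply the deterministic bound
$$(|\hat D_j|+|D_j|)(\eta+i\tau)\lesssim\eta^{-1-\alpha_j}(1+|\tau|)^{-1-\alpha_j}.\tag{8}$$
In particular, the integrals in Algorithm 1 converge absolutely. The following two cases overlap and cover all $\alpha$ with $\alpha_t\le1$.

**Case 1: $\gamma>1/2$.** Differentiating $G_j/\hat G_j$ along a horizontal ray gives
$$\hat G_j(s)-G_j(s)=\int_0^\infty\frac{\hat G_j(s)}{\hat G_j(s+v)}\,(G_j\Delta)(s+v)\,dv.$$
Since $\hat D_j-D_j=G_j\Delta+\hat L_j(\hat G_j-G_j)$, we obtain from (7) that
$$\|\hat D_j-D_j\|_\eta\le\|G_j\Delta\|_\eta+\eta^{-1-\alpha_j}\int_\eta^\infty\sigma^{\alpha_j}\|G_j\Delta\|_\sigma\,d\sigma.$$
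By (5), (6), and Lemma 3(a), $\|G_j\Delta\|_\sigma\lesssim n^{-1/2}\sigma^{-1/2-\alpha_j-\gamma}$ for $\sigma\le R$. By (6), it is $O(n^{-1/2}\sigma^{-3/2-\alpha_j})$ for $\sigma\ge R$. The integral is thus $O(n^{-1/2}\eta^{1/2-\gamma})$, which proves the claim.

**Case 2: $\alpha_t<1$ and $\beta<1$.** Now $|G_q|\gtrsim1$ for all $q$ and $|s|\le R$. For all $s$, we have
$$E|\Delta|^2\lesssim n^{-1}\sigma^{-2}V/|G_j|^2.\tag{9}$$
This follows from (5) for $|s|\le R$. For $|s|\ge R$, it follows from (6) and $V/|G_j|^2\gtrsim|s|^{-2\beta}$.

Let $\Lambda(\tau)=\int_\eta^\infty|\Delta(\sigma+i\tau)|\,d\sigma$. Call $\tau$ good if $\Lambda(\tau)\le1$ and $|\hat G/G-1|\le1/2$ at $\eta+i\tau$. By (5), (6), and Hoeffding's inequality, both random quantities have $L^p$ norm at most
$$C_p\,n^{-1/2}\eta^{-\alpha_0}\le C_p\,\Omega^{\alpha_1-m/2}.$$
The exponent is negative because $m\ge2$. Hence, uniformly in $\tau$, the probability that $\tau$ is bad decays faster than any power of $n$. By (8), the bad $\tau$ contribute a negligible amount.

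For good $\tau$, (7) gives $|\hat D_j-D_j|\le e|G_j\Delta|+e|D_j|\Lambda$ at $s=\eta+i\tau$. By Minkowski's inequality, (9), and Lemma 3(b),
$$\|D_j\Lambda\|_\eta\lesssim n^{-1/2}\eta^{-1/2-\alpha_j}\int_\eta^\infty\sigma^{\alpha_j-\alpha_0-1}d\sigma\lesssim n^{-1/2}\eta^{-1/2-\alpha_0}.$$
For good $\tau$ with $|s|\le R$, (4) gives
$$|G_j\Delta|\lesssim|\hat H_j-H_j|+|D_j||\hat G-G|/|G_j|.$$
Both terms again contribute $O(n^{-1/2}\eta^{-1/2-\alpha_0})$. For the first, integrate the variance bound $Cn^{-1}E|s-iY|^{-2\alpha_0-2}$. For the second, use Lemma 3(b) with $\sigma=\eta$. The region $|s|>R$ contributes $O(n^{-1/2})$ by (6). The claim follows because $\alpha_0\le\alpha_j+\gamma$. □

**Theorem 2.** *If $\alpha_t\le1$, then Algorithm 1 satisfies $EW_1(\hat F_j,F_j)\lesssim n^{-1/(m+2\gamma)}$.*

*Proof.* Let $I_\eta=[1/\eta,2/\eta)\cap[r,\Omega]$. By (2), Plancherel's theorem, and Lemma 4,
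$$E\int_{I_\eta}|\hat\varphi_j-\varphi_j|^2(\xi u)\,d\xi\lesssim\eta^{2\alpha_j}\|\hat D_j-D_j\|_\eta^2\lesssim n^{-1}\eta^{-1-2\gamma}.$$
We integrate in polar coordinates and sum over the powers of two. Since $m+2\gamma>2$,
$$E\|\hat\varphi_j-\varphi_j\|_*^2\lesssim n^{-1}\sum_\eta\eta^{2-m-2\gamma}\lesssim n^{-1}\Omega^{m+2\gamma-2}=\Omega^{-2}.$$
Step 4 at most doubles this error in norm, and Lemma 2 completes the proof. □

### 4.2 Arbitrary Parameters

When the transforms have zeros, we integrate along paths that avoid them. Let $f=GG_j$ and $a=\alpha_0+\alpha_j$. Then $|f(s)|\le\sigma^{-a}$ everywhere, and $|f(s)|\gtrsim|s|^{-a}$ for $|s|\ge R$. The next lemma is a minimum modulus estimate of classical type.

**Lemma 5.** *If $\sigma\le2R$ and $|\tau|\le2R$, then $|f|\ge e^{-C/\sigma}$ on some circle with center $\sigma+i\tau$ and radius in $[\sigma/4,\sigma/2]$.*

*Proof.* On the unit disc, $2\operatorname{Re}(1-z)\ge|1-z|^2$. Hence,
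$$g(z)=R^a(1-z)^{2a}f\big(i\tau+2R(1-z)\big)$$
is bounded by one, and $|g(0)|\gtrsim1$. Factor $g$ into its Blaschke product and a zero-free function $g_0$ with $|g_0|\le1$. The zeros $z_\nu$ satisfy $\sum_\nu(1-|z_\nu|)\le-\log|g(0)|\lesssim1$.

Let $\delta=\sigma/(2R)$ and $z_*=1-\delta$, and consider the circles $|z-z_*|=\varrho$ with $\varrho\in[\delta/4,\delta/2]$. On them, Harnack's inequality gives $-\log|g_0|\lesssim1/\delta$. The zero $z_\nu$ contributes
$$\frac12\log\Big(1+\frac{(1-|z|^2)(1-|z_\nu|^2)}{|z-z_\nu|^2}\Big)$$
to $-\log|g|$. If $|z_\nu-z_*|\ge3\delta/4$, this is $O((1-|z_\nu|)/\delta)$.

The remaining zeros satisfy $1-|z_\nu|\ge\delta/4$, so there are $O(1/\delta)$ of them. Each contributes at most $\log(1+C\delta^2/(\varrho-|z_\nu-z_*|)^2)$, whose average over $\varrho$ is $O(1)$. Thus, $-\log|g|\lesssim1/\delta$ on one of the circles. The claim follows from $|f|\gtrsim|g|$. □

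**Theorem 3.** *For every $\alpha$, Algorithm 2 satisfies $EW_1(\hat F_j,F_j)\lesssim(\log n)^{-2}$.*

*Proof.* For $\sigma\ge1/\log n$, the summands of $\hat G$ and $\hat H_j$ and their gradients in $(s,u)$ are bounded by a power of $\log n$. The summands are $O(1/n)$ for $|s|\ge n^C$. By Hoeffding's inequality on a net of polynomial size, with probability at least $1-1/n$ we have $|\hat G-G|+|\hat H_j-H_j|\le n^{-1/3}$ for all these $s$ and all $u$. Since $W_1\le2$, it suffices to work on this event.

Let $Q=\hat F_j$ and $U=G_Q/G_j$. The functions $G_Q$, $G_j$, and their derivatives are also bounded by a power of $\log n$. Comparing the objective values of $Q$ and $F_j$, and using (1), gives
$$|fU'|=|GG_Q'+H_jG_Q|\le\varepsilon:=n^{-1/4}\qquad(\sigma\ge1/\log n).\tag{10}$$

First, let $|s|\ge R$. Then $|U(s)-1|\lesssim1/|s|$ by (3). Set $T=\varepsilon^{-1/(a+2)}$. If $|s|\le T$, integrating (10) from $s$ to $s+T$ gives $|U(s)-1|\lesssim\varepsilon T^{a+1}+1/T$. Hence, $|U-1|\lesssim n^{-c}$ for all $|s|\ge R$ with $\sigma\ge1/\log n$.

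Now let $2/\log n\le\eta\le1$ and $|\tau|\le2R$. Apply Lemma 5 at the centers $(3/2)^\nu\eta+i\tau$, $\nu=0,1,\dots$, until the real part first reaches $R$. Consecutive circles intersect, because the distance between their centers lies between the difference and the sum of their radii. Their total length is $O(1)$, and the last one meets $\{|s|\ge R\}$. Integrating (10) along them shows that $|U-1|\lesssim n^{-c}e^{C/\eta}$ on the first circle. For $|\tau|>2R$, the same bound already holds on the circle of radius $\eta/2$ around $\eta+i\tau$.

Cauchy's estimate for the holomorphic function $G_Q-G_j=G_j(U-1)$ now gives
$$|G_Q'-G_j'|(\eta+i\tau)\lesssim n^{-c}e^{C/\eta}\qquad\text{for all }\tau.$$
The left-hand side is also $O(|\tau|^{-1-\alpha_j})$ for $|\tau|\ge2$. Its integral over $\tau$ therefore satisfies the displayed bound with a smaller $c$. Inverting (2) with $\eta=\Omega^{-1/2}$ yields
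$$|\varphi_Q(\omega)-\varphi_j(\omega)|\lesssim n^{-c}e^{C\sqrt\Omega}\qquad(r\le|\omega|\le\Omega).$$
Choose $\Omega=(c'\log n)^2$ with a small constant $c'$, and apply Lemma 2. □

### 4.3 Unknown Word Distributions

**Corollary 1.** *Let $l\ge3$, and suppose that only $t$ and $\alpha_0$ are given. Then there is an estimator that, up to a permutation of the topics, satisfies $\max_jW_1(\hat F_j,F_j)=O_P(\mathcal R_n)$ uniformly in $F_1,\dots,F_t$.*

*Proof.* From the words in half of the documents, the spectral method for LDA estimates $(\alpha,P)$ up to permutation with error $O_P(n^{-1/2})$ [Anandkumar *et al.*, 2014; 2015]. Set all estimated word probabilities below $n^{-1/4}$ to zero and renormalize. Set all $\hat\alpha_j$ within $n^{-1/4}$ of one to one. This preserves the error bound. With probability tending to one, it also recovers the zeros of $P$ and the signs of $\alpha_j-1$. Run the appropriate algorithm on the other half, using $(\hat\alpha,\hat P)$.

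Condition on a first half for which these patterns are correct and the error is at most $Mn^{-1/2}$. The $\chi^2$-divergence of the true law of $(h,x)$ from its estimated law is then $O(M^2/n)$. Indeed, the Dirichlet distributions form a regular exponential family, and the nonzero entries of $Ph$ and $\hat Ph$ have ratio $1+O(Mn^{-1/2})$ uniformly in $h$. The law of $y$ given $h$ does not involve $(\alpha,P)$. By Cauchy–Schwarz, every event $\mathcal A$ of the second half thus satisfies
$$\Pr\nolimits_{\alpha,P,F}(\mathcal A)\le e^{CM^2}\Pr\nolimits_{\hat\alpha,\hat P,F}(\mathcal A)^{1/2}.$$
Under the law on the right, Theorem 2 or 3 applies. The constants in their proofs are locally bounded in $(\alpha,P)$ when the signs of $\alpha_j-1$ are fixed. Changing $\gamma$ by $O(n^{-1/2})$ changes the rate by a factor $1+o(1)$. Markov's inequality completes the proof. □

Boundedness can also be relaxed. For sub-Gaussian $F_j$, all latent vectors have norm $O(\sqrt{\log n})$ with probability $1-O(1/n)$. After rescaling, the upper bounds hold in probability with an additional factor $\sqrt{\log n}$.

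## 5 Lower Bounds

For the lower bounds, we also reveal the topic counts $(l_1,\dots,l_t)$. Their law does not depend on the $F_j$. Given the counts, the words carry no further information, and $h\sim\mathrm{Dir}(\alpha')$ with $\alpha_j'=\alpha_j+l_j$. It thus suffices to compare the laws of $y$ under each such $\alpha'$. We write $\alpha_0'=\alpha_0+l$.

### 5.1 Parameters at Most One

We perturb the first topic at frequency $\Omega$. Averaging damps the perturbation by $\Omega^{-\beta}$. If the oscillation is constant along rays from the origin, then every other topic with $\alpha_q=1$ can damp it by a further factor $\Omega^{-1}$. This costs one dimension of freedom.

**Theorem 4.** *If $\alpha_t\le1$, then $\mathcal R_n\gtrsim n^{-1/(m+2\gamma)}$.*

*Proof.* **Setup.** Let $F_2=\dots=F_t$ have a smooth symmetric density that is supported within distance $1/100$ of $\pm e_1/8$. Denote its characteristic function by $\varphi$. If $|u_1|\ge0.9$, the projected density vanishes at zero. By symmetry and Fourier inversion,
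$$\int_0^\infty\varphi(\xi u)\,d\xi=0.\tag{11}$$

Let $z_*=e_m/8$. If $\alpha_t<1$, set $m'=m$ and $\Phi(z)=z-z_*$. If $\alpha_t=1$, set $m'=m-1$ and $\Phi(z)=(z_1,\dots,z_{m-1})/(8z_m)$. In both cases, $\Phi$ is a submersion into $\mathbb R^{m'}$ near $z_*$, with $\Phi(z_*)=0$ and $\nabla\Phi_1(z_*)=e_1$.

Take a smooth bump function $b$, supported in $B/4$, that equals one near $z_*$. Take a real Schwartz function $\psi$ on $\mathbb R^{m'}$ with $\psi(0)=1$ and spectrum near $\pm e_1$. Choose the support and the spectrum so small that $\nabla\langle\lambda,\Phi(z)\rangle$ is within $1/20$ of $\pm e_1$ for all $z$ in the support and $\lambda$ in the spectrum. Fix $M$ with $\sum_{\nu\in\mathbb Z^{m'}\setminus0}|\psi(M\nu)|\le1/2$.

For signs $\epsilon_\nu$, indexed by the $\nu\in\mathbb Z^{m'}$ with $|\nu|\le c\Omega$, define
$$g_\epsilon=\sum_\nu\epsilon_\nu\psi(\cdot-M\nu),\qquad\delta_\epsilon(z)=c\,b(z)\big(g_\epsilon(\Omega\Phi(z))-c_\epsilon\big),$$
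where $c_\epsilon$ makes $\int\delta_\epsilon=0$. The functions $g_\epsilon$ and their gradients are uniformly bounded. For small $c$, adding $\delta_\epsilon$ to the uniform density on $B$ gives a probability distribution $F_1^\epsilon$.

**Divergence.** The Fourier transform of $g_\epsilon$ has $L^1$ norm $O(\Omega^{m'})$. Suppose that $\omega/\Omega$ is at distance at least $1/10$ from $\pm e_1$. Then the phase $\Omega\langle\lambda,\Phi(z)\rangle+\langle\omega,z\rangle$ has gradient $\gtrsim\Omega+|\omega|$. By repeated integration by parts, the Fourier transform of $b\,g_\epsilon(\Omega\Phi)$ at $\omega$ is $O((\Omega+|\omega|)^{-N})$ for every $N$. In particular, $c_\epsilon=O(\Omega^{-N})$.

A smooth cutoff in $\omega/\Omega$ now splits the Fourier transform of $\delta_\epsilon$ into $A+A_0$. Here, $A$ is bounded and supported within distance $\Omega/5$ of $\pm\Omega e_1$, and $|A_0|\lesssim\Omega^{-N}(1+|\omega|)^{-N}$. Moreover,
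$$\|(\omega\cdot\nabla)^pA\|_2\lesssim1\qquad(0\le p\le k).\tag{12}$$
This follows from Plancherel's theorem. For $k\ge1$, we also use that $\Phi$ is homogeneous of degree zero, so that $(z\cdot\nabla)^p\delta_\epsilon$ is uniformly bounded.

Replacing the uniform distribution by $F_1^\epsilon$ changes the characteristic function of $y$ by
$$E\Big[(A+A_0)(h_1\omega)\prod_{q\ge2}\varphi(h_q\omega)\Big].$$
Since some coordinate of $h$ is at least $1/t$, the part with $A_0$ has $L^2$ norm $O(\Omega^{-N})$. The part with $A$ vanishes for $|\omega|<4\Omega/5$. It is $O(|\omega|^{-N})$ for $|\omega|>3\Omega$, because only $h_1\le2/5$ contributes there.

In the remaining range, write $\omega=\xi u$. Only directions with $|u_1|\ge0.9$ contribute. By the form of the Dirichlet density, the part with $A$ is a constant multiple of
$$\xi^{1-\alpha_0'}(f_1*\dots*f_t)(\xi),\qquad f_1(\xi)=\xi^{\alpha_1'-1}A(\xi u),\quad f_q(\xi)=\xi^{\alpha_q'-1}\varphi(\xi u),$$
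with convolution on $(0,\infty)$. The $f_q$ with $q\ge2$ have bounded $L^1$ norms.

Let $k'$ be the number of $q\ge2$ with $\alpha_q'=1$. By (11), each such $f_q$ has a primitive that vanishes at zero and has bounded $L^1$ norm. Moving these $k'$ derivatives onto $f_1$ and applying Young's inequality gives
$$\|f_1*\dots*f_t\|_2\lesssim\|f_1^{(k')}\|_2\lesssim\Omega^{\alpha_1'-1-k'}\sum_{p\le k'}\|(\xi\partial_\xi)^pA(\xi u)\|_{L^2(d\xi)}.$$
We integrate over $u$ and use (12). The change in the density of $y$ then has $L^2$ norm at most a constant times
$$\Omega^{\alpha_1'-\alpha_0'-k'}\le\Omega^{-\beta-k},$$
where we used $\sum_{q\ge2}l_q\ge k-k'$.

This change is supported in $B/4$. On $B/4$, the unperturbed density of $y$ is bounded below, as is seen by restricting to $h_1\ge1/2$. Hence, the $\chi^2$-divergence and the Kullback–Leibler divergence from the unperturbed model are $O(\Omega^{-2\beta-2k})$ per document.

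**Separation.** The Varshamov–Gilbert bound gives $\exp(c'\Omega^{m'})$ sign vectors, any two of which differ in a constant fraction of their entries. If $\epsilon_\nu\ne\epsilon_\nu'$, then $|g_\epsilon-g_{\epsilon'}|\ge1/2$ on a ball of small fixed radius around $M\nu$. The preimages of these balls under $\Omega\Phi$ meet $\{b=1\}$ in disjoint sets of volume $\gtrsim\Omega^{-m'}$. Thus, $\|\delta_\epsilon-\delta_{\epsilon'}\|_2\gtrsim1$. Testing with the $O(\Omega)$-Lipschitz function $\delta_\epsilon-\delta_{\epsilon'}$ gives $W_1(F_1^\epsilon,F_1^{\epsilon'})\gtrsim1/\Omega$.

We have $m'+2\beta+2k=m+2\gamma$. For $\Omega=Cn^{1/(m+2\gamma)}$ with large $C$, the divergence of $n$ documents is therefore a small fraction of $c'\Omega^{m'}$. Fano's method [Tsybakov, 2009, Theorem 2.5] proves the claim. □

### 5.2 A Parameter Greater Than One

We first construct a topic whose transform is exponentially small near the origin.

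**Lemma 6.** *Let $\alpha_t>1$. There is $\kappa\in(0,1)$ such that, for every integer $N\ge1$, some distribution of $Y_t$ on $[-1,1]$ satisfies*
$$|G_t(s)|\lesssim(1+|s|)^{-\alpha_t}\ \text{ for all }s,\qquad|G_t(s)|\lesssim2^{-N}\ \text{ for }|s|\le\frac\kappa{4N}.$$
*The constants depend only on $\alpha_t$.*

*Proof.* Write $a=\alpha_t$. Let $\mu$ be the probability distribution on $[-1,1]$ with density proportional to $(1-z^2)^{a-1/2}$. Let $S\in[-1,1]$ have density proportional to $(1-S^2)^{a-1}$. The Gegenbauer polynomials $C_\nu$ satisfy [Olver *et al.*, 2010, Sections 18.3, 18.10, 18.12]
$$\sum_\nu C_\nu(z)v^\nu=(1-2zv+v^2)^{-a},\qquad\int C_\nu C_{\nu'}\,d\mu=1_{\nu=\nu'}\frac{a\,C_\nu(1)}{\nu+a},$$
$$\frac{C_\nu(z)}{C_\nu(1)}=E\,v_z^\nu,\qquad\text{where }v_z=z+iS\sqrt{1-z^2}.$$
Set $\rho=1-\kappa/N$ and
$$\Psi(v)=\Big(\frac{1+v^2}{1+\rho v^2}\Big)^N=\sum_\nu c_\nu v^\nu.$$
This function is holomorphic near the closed unit disc. On the disc, it is bounded by $(2/(1+\rho))^N\le e$. Define
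$$p(z)=\sum_\nu c_\nu\Big(1+\frac\nu a\Big)\frac{C_\nu(z)}{C_\nu(1)}=E\Big[\Psi(v_z)+\frac{v_z\Psi'(v_z)}a\Big].$$
Then $\int C_\nu\,p\,d\mu=c_\nu$, and in particular $\int p\,d\mu=1$.

We claim that $p\ge0$ for small $\kappa$. Since $|1+\rho v^2|\ge1-(\operatorname{Im}v)^2$, differentiation gives $|\Psi'(v)|\le2e\kappa(1-(\operatorname{Im}v)^2)^{-2}$. Integrating from zero gives the same bound for $|\Psi(v)-1|$. The Schwarz–Pick lemma also gives $|\Psi'(v)|\le e/(1-|v|^2)$. Now
$$1-(\operatorname{Im}v_z)^2\ge\max(z^2,1-S^2),\qquad1-|v_z|^2=(1-z^2)(1-S^2).$$
Treating $|z|\ge1/2$ and $|z|<1/2$ separately, we obtain
$$|p(z)-1|\lesssim E\min\Big\{\frac\kappa{(1-S^2)^2},\ \frac1{1-S^2}\Big\}$$
uniformly in $z$ and $N$. Because $a>1$, the variable $1/(1-S^2)$ is integrable. By dominated convergence, the right-hand side tends to zero with $\kappa$. This proves the claim.

Let $Y_t\sim p\,d\mu$ and $w=\sqrt{1+s^2}-s$. Then $|w|<1$, $1-w^2=2sw$, and $2w(s-iz)=1-2z(iw)+(iw)^2$. The generating function gives
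$$G_t(s)=(2w)^a\,\Psi(iw)=(2w)^a\Big(\frac{2sw}{1-\rho w^2}\Big)^N.$$
The first bound follows from $|w|\le\min(1,1/|s|)$ and $|\Psi|\le e$. The second follows from $|1-\rho w^2|\ge\kappa/N$. □

**Theorem 5.** *If $\alpha_t>1$, then $\mathcal R_n\ge c\,(l+\log n)^{-2}$, where $c>0$ depends only on $\alpha$.*

*Proof.* In this proof, constants depend only on $\alpha$. All distributions are placed on the first coordinate axis, and $u=e_1$. Take $F_t$ from Lemma 6, and let $F_q$ be the point mass at zero for $1<q<t$.

For the first topic, we use moment matching at Chebyshev nodes, as in [Kong and Valiant, 2017]. Let $\varrho=\kappa/(48N)$, and let $J$ be uniform on $\{1,\dots,N\}$. Let $F_1^+$ and $F_1^-$ be the laws of
$$\varrho\cos\frac{2J\pi}N\qquad\text{and}\qquad\varrho\cos\frac{(2J+1)\pi}N.$$
Their moments of order less than $N$ agree. A constant fraction of the mass of $F_1^+$ is at distance $\gtrsim\varrho/N$ from the support of $F_1^-$. Hence, $W_1(F_1^+,F_1^-)\gtrsim N^{-2}$.

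The corresponding transforms always satisfy $|G_1^+-G_1^-|\le2\sigma^{-\alpha_1}$. For $|s|\ge4\varrho$, the binomial series and the matching moments give $|G_1^+-G_1^-|\lesssim2^{-N}|s|^{-\alpha_1}$. For all $s_1,s_2$ within distance $\sigma/2$ of $s$, it follows that
$$|G_1^+-G_1^-|(s_1)\,|G_t(s_2)|\lesssim2^{-N}\sigma^{-\alpha_1}(1+\sigma)^{-\alpha_t}.\tag{13}$$
Indeed, the factor $2^{-N}$ comes from the first topic if $|s|\ge8\varrho$, and from Lemma 6 otherwise.

Up to sign, $E(s-iY_q)^{-\alpha_q'}$ is the $l_q$-th derivative of $G_q$ divided by $\alpha_q(\alpha_q+1)\cdots(\alpha_q+l_q-1)$. Let $\zeta$ be the difference of the two laws of $Y$ under $\mathrm{Dir}(\alpha')$. The product formula (1) for $\alpha'$, Cauchy's estimates, and (13) yield
$$\Big|\int(s-iz)^{-\alpha_0'}\zeta(dz)\Big|\le C^l2^{-N}\sigma^{\alpha_t-\alpha_0'}(1+\sigma)^{-\alpha_t}.$$
For $\operatorname{Re}w>0$, we have $w^{-1}=(\alpha_0'-1)\int_0^\infty v^{\alpha_0'-2}(w+v)^{-\alpha_0'}dv$. Therefore, with a larger $C$,
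$$\Big|\int\frac{\zeta(dz)}{s-iz}\Big|\le C^l2^{-N}\int_0^\infty v^{\alpha_t-2}(1+v)^{-\alpha_t}\,dv=\frac{C^l2^{-N}}{\alpha_t-1}.$$
The real part of the integral on the left is $\pi$ times the Poisson integral of $\zeta$. Letting $\sigma\to0$ shows that $\zeta$ has a density that is $O(C^l2^{-N})$. Since $\zeta$ is supported in $[-1,1]$, its total variation obeys the same bound.

For $N=\lceil C'(l+\log n)\rceil$ with large $C'$, the two laws of $n$ documents are thus within total variation distance $1/2$. Le Cam's two-point bound gives $\mathcal R_n\gtrsim N^{-2}$. □

Theorems 2 to 5 together prove Theorem 1. Theorem 5 also shows that, for $\alpha_t>1$, a polynomial rate requires documents whose length is polynomial in $n$. This barrier exists only because $h$ is latent. If $h$ were observed, keeping the documents with $h_j\ge1-n^{-c}$ would give a polynomial rate for every prior.

## 6 Conclusions

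We have shown that the continuous topics of a mixed topic model can be learned without any parametric assumption, and we have determined the minimax rate for every Dirichlet prior. With parameters below one, mixed membership adds $2\beta$ to the dimension in the exponent. With one parameter above one, a single topic can hide the fine structure of another, and accuracy $\varepsilon$ requires $\exp(\Theta(\varepsilon^{-1/2}))$ documents in the worst case. We have not determined the dependence of the constants on $t$ and $m$, the exact rates for $m=1$, or the optimal dependence on a growing document length.

## References

[Anandkumar *et al.*, 2014] A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky. Tensor decompositions for learning latent variable models. *Journal of Machine Learning Research*, 15:2773–2832, 2014.

[Anandkumar *et al.*, 2015] A. Anandkumar, D. P. Foster, D. Hsu, S. M. Kakade, and Y.-K. Liu. A spectral algorithm for latent Dirichlet allocation. *Algorithmica*, 72:193–214, 2015.

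[Blei *et al.*, 2003] D. M. Blei, A. Y. Ng, and M. I. Jordan. Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3:993–1022, 2003.

[Chakraborty and Nguyen, 2026] S. Chakraborty and X. Nguyen. Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236, 2026.

[Fan *et al.*, 2026] J. Fan, Z. T. Ke, and Z. Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457, 2026.

[Gassiat *et al.*, 2022] É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50:303–323, 2022.

[Giesen *et al.*, 2021] J. Giesen, P. Kahlmeyer, S. Laue, M. Mitterreiter, F. Nussbaum, C. Staudt, and S. Zarrieß. Method of moments for topic models with mixed discrete and continuous features. In *Proceedings of IJCAI*, 2021.

[Holzmann and Meister, 2020] H. Holzmann and A. Meister. Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli*, 26(4), 2020.

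[Kong and Valiant, 2017] W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45(5), 2017.

[Kotlarski, 1967] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20:69–76, 1967.

[Li and Vuong, 1998] T. Li and Q. Vuong. Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis*, 65:139–165, 1998.

[Maassen, 1992] H. Maassen. Addition of freely independent random variables. *Journal of Functional Analysis*, 106:409–438, 1992.

[Nguyen and Ho, 2026] V. Nguyen and N. Ho. The geometry of latent recovery in Gaussian admixture models. arXiv:2612.03267, 2026.

[Olver *et al.*, 2010] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, editors. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

[Pitman, 2018] J. Pitman. Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896, 2018.

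[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[Van Assche, 1987] W. Van Assche. A random variable uniformly distributed between two independent random variables. *Sankhyā, Series A*, 49:207–211, 1987.

[Vandermeulen and Scott, 2019] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 47(5), 2019.

[Watson, 1956] G. S. Watson. On the joint distribution of the circular serial correlation coefficients. *Biometrika*, 43:161–168, 1956.
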